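# On the Curse of Dimensionality in Convex Programs for Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely wide shallow ReLU networks with variation-norm regularisation learn at rate $n^{-1/2}$ in every dimension $d$, and their training reduces to a finite convex program of size $n^{O(d)}$. De Dios and Bruna asked whether favourable datapoints can remove this exponential size. We show that on non-degenerate data they cannot, even if one abandons the training objective and asks only to keep some of its statistical benefit.

We consider least squares with an arbitrary convex regulariser, which may depend on the inputs in any way. If the inputs have intrinsic dimension $k$, then learning single neurons at rate $n^{-\varepsilon}$ requires a regulariser of semidefinite size $n^{\Omega(\varepsilon^2k)-1}$. No complexity assumption is used. For linear and second-order cone programs of size $R\ge n$ on full-dimensional data, the best error is $R^{-\Theta(1/d)}$ until it reaches $n^{-1/2}$, and a grid of neurons attains it. Semidefinite programs are strictly stronger: we construct one of polynomial size with rate $n^{-c\log d/d}$.

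## 1 Introduction

The main theoretical argument for shallow neural networks over kernel methods is statistical. Functions of bounded variation norm can be learnt with squared error of order $n^{-1/2}$ [Bac17], while a fixed feature space needs exponentially many features to approximate them [Bar93, YS19, KMS20]. The variation norm is convex, so this advantage is obtained by convex optimisation. The difficulty is the size of the convex problem.

De Dios and Bruna [dDB20] proved that the problem is finite. For a family of regularisers, motivated by weight decay and by label noise, they showed that minimisers place at most one neuron in each cell of the hyperplane arrangement of the data. Training then becomes a linear program over $n^{O(d)}$ cells. They closed by asking which conditions on the datapoints would break this exponential size.

A lower bound for representing one training objective would leave the purpose of this question untouched. A different regulariser, tailored to the inputs and far from the variation norm, might be small and learn just as well. We therefore ask how well *any* convex regulariser of a given size can learn. This covers kernel ridge regression, the lasso over any dictionary, group lassos over subsampled cells, and nuclear-norm and sum-of-squares relaxations.

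Our main result (Theorem 4.1) is that all of them suffer from the curse of dimensionality. It holds for every input distribution of large intrinsic dimension, and for every bounded dataset after a small random perturbation. In the other direction, near-coincidences among the datapoints give a gain that only semidefinite programs can use (Theorem 3.1). For bounded inputs with a bounded density, in large fixed dimension, the best exponent $\alpha$ in the error $n^{-\alpha}$ is as follows.

| Regulariser | Size | Best exponent $\alpha$ |
|---|---|---|
| Linear or second-order cone | $n^2$ | $\Theta(1/d)$ |
| Semidefinite | $n^2$ | between $c\log d/d$ and $C/\sqrt d$ |
| Semidefinite | $n^{o(d)}$ | $o(1)$ |
| Variation norm | $n^{O(d)}$ | at least $1/2$ |

**Related Work:** Pilanci and Ergen [PE20] gave the exact second-order cone program over the cells. Bach [Bac17] left open whether a tractable relaxation can retain its generalisation guarantees. Wang and Pilanci [WP23] proved NP-hardness for relative error about $0.006$ on worst-case data, and found tractable cases under conditions on the labels. Kim and Pilanci [KP24] analysed subsampled programs when $n$ is proportional to $d$. Chandrasekaran and Jordan [CJ13] studied the statistical price of particular relaxations in the denoising model used here. Conditional hardness results for neural networks often use periodic targets [SZB21], and so does our proof.

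Our tools come from the theory of lifts [GPT13, LRS15]. Exponential semidefinite lower bounds for combinatorial problems were recently obtained in [Ope26, KL26, BI26]. In particular, Kothari and Lin [KL26] lift sum-of-squares lower bounds for a noise-smoothed function, and [BI26] derives lower bounds from bounded independence. Lemma 4.5 and Proposition 4.6 belong to this circle of ideas, and we claim no priority for the method. We prove them in full because we need their dependence on the noise rate. Our contribution is the statistical lower bound for all regularisers on typical data, together with the upper bound of Section 3, which adapts the bucketing of Blum, Kalai and Wasserman [BKW03].

## 2 Preliminaries

### 2.1 Shallow Networks and the Variation Ball

Fix inputs $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge3$. We identify a function with its values on the inputs. Write $\langle u,v\rangle_n=\frac1n u\cdot v$, with norm $|\cdot|_n$ and unit ball $\mathbb B$. The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

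A neuron $\theta=(a,b)$ gives the vector $\phi_\theta=((a\cdot x_i+b)_+)_{i\le n}$. The single neurons and the unit ball of the variation norm are
$$\mathcal A=\{\pm\phi_\theta:|\theta|\le1\},\qquad \mathcal K=\operatorname{conv}\mathcal A .$$
With $X$ the $n\times d$ data matrix, we measure the scale of the data by
$$r=\max\Big\{1,\ \max_i|x_i|/\sqrt d,\ \|X\|_{\rm op}/\sqrt n\Big\}.$$
Then $\mathcal K\subset2r\mathbb B$. For $Q\subset\mathbb R^n$, let $\operatorname{Rad}(Q)=\mathbb E\sup_{u\in Q}\langle z,u\rangle_n$, where $z$ is uniform on $\{\pm1\}^n$.

### 2.2 Regularised Least Squares and its Size

A *lift of size $R$* of a convex set is a description of it as $\{\pi(\zeta):\mathcal M(\zeta)\succeq0\}$. Here $\zeta$ ranges over any finite-dimensional affine space, $\pi$ and $\mathcal M$ are affine, and $\mathcal M$ takes values in symmetric $R\times R$ matrices. The lift is *second-order* if $\mathcal M$ is block diagonal with blocks of order at most two. Linear and second-order cone programs have this form, up to a constant factor in size.

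A *regulariser of size $R$* is a proper, lower semicontinuous convex function $\Omega:\mathbb R^n\to\mathbb R\cup\{\infty\}$ whose epigraph has a lift of size at most $R$. It may depend arbitrarily on the inputs, but not on the labels. Without this last restriction the question is vacuous, since one could build the solution into the program. We set
$$\hat f(y)=\arg\min_v\ \tfrac12|y-v|_n^2+\Omega(v),\qquad
\operatorname{Risk}(\Omega)=\sup_{f\in\mathcal A}\mathbb E\,|\hat f(f+g)-f|_n^2,$$
where $g\sim N(0,I_n)$.

If $\Omega$ is the indicator of a closed convex set $Q$ containing $f$, then $|\hat f-f|_n^2\le\langle g,\hat f-f\rangle_n$. Hence
$$\mathbb E|\hat f-f|_n^2\le\mathbb E\sup_{u\in Q}\langle g,u\rangle_n. \tag{1}$$
There are two standard benchmarks.

- **The variation ball.** It has a second-order lift of size $n^{O(d)}$, because $\theta\mapsto\phi_\theta$ is linear on each cell [dDB20, PE20]. By (1) and the contraction inequality, its risk is at most $Cr\sqrt{d/n}$.
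- **A grid of neurons.** Take a $CR^{-1/d}$-net of $\mathbb S^d$ with $R$ points. The symmetric convex hull of these neurons has a linear lift of size $O(R)$ and risk at most $Cr^2R^{-2/d}+Cr\sqrt{d/n}$.

### 2.3 Intrinsic Dimension

**Definition 2.1.** Let $k,L\ge1$. Independent random inputs are *$(k,L)$-spread* if
$$\mathbb P\big(|x_i-x|\le t\sqrt d\big)\le(Lt)^k\qquad\text{for all } i\le n,\ x\in\mathbb R^d,\ t>0 .$$

Standard Gaussian inputs are $(d,\sqrt e)$-spread. An arbitrary dataset perturbed by $N(0,\sigma^2I)$ noise with $\sigma\le1$ is $(d,\sqrt e/\sigma)$-spread. A bounded density on a compact smooth $k$-dimensional submanifold gives $(k,L)$-spread inputs for some $L$.

### 2.4 Factorisations and Fourier Expansions

We use the factorisation theorem for lifts [GPT13], with a rescaling as in [BDP15]. All omitted proofs are in the Appendix.

**Lemma 2.2.** Let $0\in Q\subset\Lambda\mathbb B$ have a lift of size less than $N$, and put $h(z)=\sup_{u\in Q}\langle z,u\rangle_n$. There are positive semidefinite matrices of order at most $N$ such that, for $u\in Q$ and $z\in\{\pm1\}^n$,
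$$h(z)-\langle z,u\rangle_n=\operatorname{tr}A(u)B(z),\qquad\operatorname{tr}A(u)\le2\Lambda,\qquad\operatorname{tr}B(z)\le N .$$
For a second-order lift, the left side is also a sum of at most $N$ terms $\operatorname{tr}A_j(u)B_j(z)$, with positive semidefinite factors of order at most two, $\operatorname{tr}A_j\le2\Lambda$ and $\operatorname{tr}B_j\le2$.

A scalar or matrix function on $\{\pm1\}^n$ has an expansion $F(z)=\sum_S\hat F(S)z_S$, where $z_S=\prod_{i\in S}z_i$. The same formula extends $F$ to $[-1,1]^n$, where its values are convex combinations of its values at the vertices. We write $F_{\le J}$ for the part of degree at most $J$, and $U_\rho F=\sum_S\rho^{|S|}\hat F(S)z_S$.

The norm $\|F\|_q$ is the $L^q$ norm of the Frobenius norm under the uniform measure on the vertices. If $F$ has degree $J$, then $\|F\|_4\le3^{J/2}\|F\|_2$. This is Bonami's inequality [O'D14], applied entrywise and combined with Minkowski's inequality.

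## 3 Regularisation by Collisions

We begin with what a program of polynomial size can achieve. No assumption on the inputs is needed.

**Theorem 3.1.** For every dataset in dimension $d\ge4$ there is a compact convex set $Q\supset\mathcal K$, with an explicit lift of size $Cn^{5/4}\log d$, such that least squares over $Q$ satisfies
$$\sup_{f\in\mathcal K}\mathbb E|\hat f-f|_n^2\le Cr^2d\sqrt{\log n}\;n^{-c\log d/d}.$$

After rounding the inputs, a neuron is close to a combination of characters of a finite group. We relax the convex hull of the characters by repeatedly taking differences of datapoints that agree in part of their digits.

### 3.1 A hierarchy of differences

Let $D=\lfloor\frac12\log_2d\rfloor$ and $s=1+\lfloor n^{1/(4D)}\rfloor$. Let $\beta$ and $q$ be the largest powers of two with $\beta\le\sqrt n$ and $q^{2d}\le\beta^D$. The group $G=(\mathbb Z/q^2\mathbb Z)^d$ then has a chain of subgroups $G=G_0\supset\dots\supset G_D=\{0\}$ with successive indices at most $\beta$. Let $\bar x_i\in G$ be $qx_i$ rounded to the nearest integer vector.

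We build sets of *items* $E_0,\dots,E_D$. An item $e\in E_t$ has a *support*, consisting of $2^t$ indices, and a *value* $y_e\in G_t$. The items of $E_0$ are the indices $i$, with value $\bar x_i$.

A *cluster* in $E_t$ is a set of $s$ items with pairwise disjoint supports and with values in one coset of $G_{t+1}$. Choose disjoint clusters greedily, until in each coset the remaining items contain a maximal family of disjoint supports with fewer than $s$ members. The items of $E_{t+1}$ are the ordered pairs $(e,e')$ of distinct items from a chosen cluster. Such a pair has the union of the two supports and the value $y_e-y_{e'}$.

### 3.2 The semidefinite relaxation

Introduce a complex variable $w_e$ for every item, with $|w_e|\le1$, and set $w_e=1$ on $E_D$. For each chosen cluster $\Gamma$, let $V_\Gamma$ be the matrix with unit diagonal and off-diagonal entries $w_{(e,e')}$. Require that $V_\Gamma$ be Hermitian and that
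$$V_\Gamma\succeq w_\Gamma w_\Gamma^*,\qquad w_\Gamma=(w_e)_{e\in\Gamma}. \tag{2}$$
Let $Q_0\subset\mathbb C^n$ be the projection of the feasible set onto the variables of $E_0$.

For every character $\chi$ of $G$, the choice $w_e=\chi(y_e)$ is feasible. Thus $Q_0$ contains all the vectors $(\chi(\bar x_i))_i$. It is also compact, convex and invariant under multiplication by phases.

**Proposition 3.2.** With $Q=Cr\sqrt d\,\operatorname{Re}Q_0+Cr^2d\,q^{-1/2}[-1,1]^n$, we have $\mathcal K\subset Q$. Moreover,
$$\operatorname{Rad}(\operatorname{Re}Q_0)\le Cn^{-1/(4D2^D)} .$$

*Proof of Theorem 3.1.* We have $|E_t|\le n(s-1)^t\le n^{5/4}$. By a Schur complement, (2) is a real linear matrix inequality of order $2(s+1)$. This gives the size.

Since $q\ge\frac14n^{D/(4d)}$ and $D2^D\le Cd/\log d$, Proposition 3.2 gives $\operatorname{Rad}(Q)\le Cr^2d\,n^{-c\log d/d}$. The right side of (1) is at most $C\sqrt{\log n}\operatorname{Rad}(Q)$, by conditioning on $(|g_i|)_i$ and applying the contraction principle. ∎

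## 4 Small convex programs suffer from the curse of dimensionality

We now state the main result.

**Theorem 4.1.** Let the inputs be $(k,L)$-spread. Fix an integer $R\ge1$ and put $\ell=\log(nR)$. With probability at least $1-C/n$ over the inputs, the following hold.

1. Every regulariser $\Omega$ of size $R$ satisfies
$$\operatorname{Risk}(\Omega)\ge c\,(rL\ell)^{-C}\exp\Big(-C\sqrt{\frac{\log n\,\log(nR)}{k}}\Big).$$
2. Every regulariser with a second-order lift of size $R$ satisfies
$$\operatorname{Risk}(\Omega)\ge c\,(rL\ell)^{-C}\,(nR)^{-C/k}.$$

The proof has three steps. A regulariser with small risk yields a small convex set that contains $\mathcal K$ and correlates poorly with noise. Next, a moderate multiple of $\mathcal K$ contains random waves that look like noise to low-degree polynomials. Finally, a set with a small lift that contains such waves must correlate with true noise.

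**From estimators to relaxations.** The first step uses only convexity.

**Lemma 4.2.** If $\Omega$ has size $R$, there is a convex set $\mathcal K\subset Q\subset2r\mathbb B$, with a lift of size at most $R+4n+2$, such that
$$\operatorname{Rad}(Q)\le22\,r\sqrt{\operatorname{Risk}(\Omega)} .$$
If the lift of $\Omega$ is second-order, so is that of $Q$.

**Random waves.** For a frequency $\xi\in\mathbb R^d$, put
$$v(\xi)=(\cos(\xi\cdot x_i))_{i\le n},\qquad\tau(\xi)=1+2|\xi|^2+2\max_i(\xi\cdot x_i)^2 .$$
Write $\xi=|\xi|a$ with $|a|=1$, and let $b_0=\max_i|a\cdot x_i|$. By Taylor's formula, on the data,
$$\cos(\xi\cdot x)=1-|\xi|^2\int_0^{b_0}\cos(|\xi|b)\big[(a\cdot x-b)_++(-a\cdot x-b)_+\big]\,db .$$
This representation has variation norm at most $1+2|\xi|^2(1+b_0^2)$. Therefore
$$v(\xi)\in\tau(\xi)\,\mathcal K. \tag{3}$$
Correlations between the coordinates of a random wave come from short integer relations among the datapoints.

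**Definition 4.3.** Let $0<t\le1$. A dataset is *$(J,t)$-separated* if $|\sum_i\mu_ix_i|>t\sqrt d$ for every nonzero $\mu\in\mathbb Z^n$ with $\sum_i|\mu_i|\le4J$.

**Lemma 4.4.** On a $(J,t)$-separated dataset there is a random frequency such that $v=v(\xi)$ and $\tau=\tau(\xi)$ satisfy
$$\mathbb E\tau^2\le T^2,\qquad\mathbb E|v|_n^2\ge\tfrac12,\qquad\mathbb E\,P(v)^2\le2\|P\|_2^2 \tag{4}$$
for every multilinear polynomial $P$ of degree at most $2J$. Here $T=CJr^2t^{-2}\log^2n$.

**The semidefinite case.** After smoothing, a positive semidefinite function on the cube has a square root whose Fourier expansion decays rapidly.

**Lemma 4.5.** Let $B$ map $\{\pm1\}^n$ to positive semidefinite matrices of order and trace at most $N$. Let $\kappa\ge1$ and $\rho=1/(4\kappa\sqrt{\log n})$. Then $U_\rho B=W^\top W$ on the vertices, for a rectangular matrix function $W$ with
$$\sum_{|S|=j}\|\hat W(S)\|_F^2\le N^2(e/\kappa)^j\qquad\text{for all }j .$$

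We use this to evaluate a truncated factorisation with the wave in place of the noise, as in pseudo-calibration [BHK+19].

**Proposition 4.6.** Let $0\in Q\subset\Lambda\mathbb B$, with $\Lambda\ge1$, have a lift of size less than $N$. Suppose that random $\tau\ge1$ and $v\in[-1,1]^n\cap\tau Q$ satisfy (4) for an integer $J\ge3$. Then
$$\operatorname{Rad}(Q)\ge c\,\Lambda^{-3}T^{-4}(\log n)^{-2}N^{-9/J}.$$

*Proof.* Take $h,A,B$ from Lemma 2.2. Apply Lemma 4.5 with
$$\kappa=74\,\Theta N^{9/(2J)},\qquad\Theta=4000\,\Lambda T\sqrt{\log n}.$$
On the vertices, define $F=U_\rho B=W^\top W$ and $\tilde F=W_{\le J}^\top W_{\le J}$. The function $\tilde F$ has degree at most $2J$, and its multilinear extension is positive semidefinite on $[-1,1]^n$. Put $\mathcal E=\tilde F-F_{\le2J}=(\tilde F-F)_{\le2J}$.

We first bound $\mathcal E$. We have $\|W(z)\|_F^2\le N$ and $\|W_{>J}\|_2^2\le2N^2(e/\kappa)^{J+1}$. Since $F-\tilde F=W_{>J}^\top W+W_{\le J}^\top W_{>J}$, the inequalities of Hölder and Bonami give
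$$\|F-\tilde F\|_{4/3}\le2\cdot3^{J/2}\sqrt N\,\|W_{>J}\|_2 .$$
Also $\|\mathcal E\|_2^2\le\|\mathcal E\|_4\|F-\tilde F\|_{4/3}\le3^J\|\mathcal E\|_2\|F-\tilde F\|_{4/3}$. Using $27e<74$ and $(J+1)/2\ge1+J/3$, we obtain
$$\|\mathcal E\|_2\le N^{3/2}(74/\kappa)^{(J+1)/2}\le\frac{74}{\kappa\Theta}. \tag{5}$$

Now apply $U_\rho$ to the factorisation and truncate at degree $2J$. With $P=(U_\rho h)_{\le2J}$, this gives the identity of multilinear polynomials
$$\operatorname{tr}A(u)F_{\le2J}(z)=P(z)-\rho\langle z,u\rangle_n .$$
Evaluate it at $z=v$ and $u=v/\tau$. Since $\operatorname{tr}A(u)\tilde F(v)\ge0$,
$$\rho|v|_n^2\le\tau\big(|P(v)|+2\Lambda\|\mathcal E(v)\|_F\big).$$
Take expectations. By Cauchy–Schwarz and (4), applied to $P$ and to each entry of $\mathcal E$,
$$\rho/2\le\sqrt2\,T\big(\|P\|_2+2\Lambda\|\mathcal E\|_2\big).$$
By (5), the second term contributes at most $\rho/4$. Since $0\le h\le\Lambda$, we also have $\|P\|_2^2\le\|h\|_2^2\le\Lambda\operatorname{Rad}(Q)$. Hence $\Lambda\operatorname{Rad}(Q)\ge\rho^2/(32T^2)$, which is the claim. ∎

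**The second-order case.** For small blocks a different property of the waves suffices: every well-spread average of them has small Euclidean norm. The proof uses Maurey's sampling argument, in the spirit of [RV08].

**Lemma 4.7.** Let the inputs be $(k,L)$-spread, let $m\ge n$ be an integer, and put $T=Cr^2L^2m^{18/k}\log^2m$. With probability at least $1-C/n$ there are $v_1,\dots,v_m\in[-1,1]^n\cap T\mathcal K$ such that $\frac1m\sum_l|v_l|_n^2\ge\frac14$ and
$$\Big|\sum_l\gamma_lv_l\Big|\le C\log^{3/2}m\qquad\text{whenever}\quad\sum_l|\gamma_l|\le1,\quad\max_l|\gamma_l|\le n^{-2}. \tag{6}$$

**Proposition 4.8.** Suppose that such vectors exist and $m\ge2n^2$. If $\mathcal K\subset Q\subset\Lambda\mathbb B$ has a second-order lift of size less than $N$, then
$$\operatorname{Rad}(Q)\ge\frac{c}{T\log^2m}-\frac{C\Lambda Nn^3}{m}.$$

*Proof of Theorem 4.1.* Take $Q$ from Lemma 4.2, with $\Lambda=2r$ and $N=R+4n+3\le6nR$. After adjusting constants, it suffices to prove each lower bound for $\operatorname{Rad}(Q)$.

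For part 1, set
$$J=3\Big\lceil\min\big\{\ell,\sqrt{k\ell/\log n}\big\}\Big\rceil,\qquad t=n^{-9J/k}/L .$$
Definition 4.3 involves at most $(2n+1)^{4J}\le n^{8J}$ vectors $\mu$. For each one, condition on all inputs except one with $\mu_i\ne0$. The required inequality then fails with probability at most $(Lt)^k=n^{-9J}$. So the data are $(J,t)$-separated with probability at least $1-1/n$.

By (3), Lemma 4.4 and Proposition 4.6,
$$\operatorname{Rad}(Q)\ge c\,(rLJ\log n)^{-C}\,n^{-72J/k}\,N^{-9/J}.$$
We conclude from $J\le6\ell$, $\ J\log n/k\le6\sqrt{\ell\log n/k}$ and $\ell/J\le1+\sqrt{\ell\log n/k}$.

For part 2, put $H=nR$ and $m=H^{20}$. Lemma 4.7 and Proposition 4.8 give
$$\operatorname{Rad}(Q)\ge c\,(rL)^{-2}\ell^{-4}H^{-360/k}-CrH^{-16}.$$
Suppose that $k\ge360$, $rL\le H$, and $H$ exceeds a large constant. Then the first term is at least $cH^{-7}$, and is more than twice the second. In all other cases the claim follows from $\operatorname{Rad}(Q)\ge cn^{-1/2}$, which holds because $\mathcal K$ contains the constants $\pm1$. ∎

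**The price of a dimension-free rate:** Substituting in part 1 answers the question of [dDB20].

**Corollary 4.9.** Let $0<\varepsilon<1/2$. On the event of Theorem 4.1, suppose that
$$rLk\log n\le n^{c\varepsilon},\qquad R\le n^{c\varepsilon^2k-1}.$$
Then every regulariser of size $R$ has risk at least $n^{-\varepsilon}$. Moreover, if a closed set with a lift of size $R$ satisfies $\mathcal K\subset Q\subset\alpha\mathcal K$, then $\alpha\ge c\,n^{1/2-\varepsilon}/(r\sqrt d)$.

The second statement follows from the first and (1). Thus a small program cannot approximate the variation norm even within a factor close to $\sqrt n$.

For inputs in a $k$-dimensional affine subspace, the exact program has size $n^{O(k)}$. So, for fixed $\varepsilon$, the linear dependence of the exponent on $k$ is optimal. When $k=d$ and $R\ge n$, part 2 matches the grid of Section 2.2, up to the prefactor and the constant in the exponent. Theorem 3.1 shows that part 2 is false for general lifts.

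**High-dimensional data:** For standard Gaussian inputs with $n\ge d$, we have $r\le C\sqrt{\log n}$ with high probability. Part 1 then gives
$$\operatorname{Risk}(\Omega)\ge c\,(\log nR)^{-C}\qquad\text{whenever}\quad\log n\,\log(nR)\le d .$$
With $n$ and $R$ polynomial in $d$, the error is at least $1/\operatorname{polylog}d$, whereas the variation ball achieves $\tilde O(\sqrt{d/n})$.

**Label noise and weight decay:** Every potential $|c|w(\theta)$ in the family of [dDB20] induces a convex regulariser, and Theorem 4.1 allows $w$ to depend on the inputs. Such a regulariser therefore either has no small lift or has a slow rate. The variation norm is of the first kind.

Label noise can be of the second kind. Minimising its potential over rescalings of a neuron, and retaining the factor that counts active datapoints, gives
$$w(\theta)=2|\phi_\theta|_n\Big(\frac1n\sum_{i:\,a\cdot x_i+b\ge0}(1+|x_i|^2)\Big)^{1/2}.$$
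By Cauchy–Schwarz, fitting $v$ costs at least $\frac2n\sum_i(1+|x_i|^2)^{1/2}|v_i|$. For inputs in convex position, neurons active on a single point attain this value, as in [WLM23]. The program then has size $O(n)$, and it merely soft-thresholds each label.

## 5 Conclusions

The exponential size of the convex program for shallow ReLU networks is necessary for its statistical advantage. On inputs of intrinsic dimension $k$, any convex regulariser with a fixed polynomial rate has size $n^{\Omega(k)}$, however it is adapted to the datapoints. At polynomial size, second-order cone programs have the same order of exponent as kernels, and semidefinite programs gain a factor of order at least $\log d$.

The lower bounds concern the in-sample error of regularised least squares with a label-independent regulariser. They do not cover all algorithms; a single neuron, for example, can be fitted by non-convex methods. The absolute constants are poor, so the statements are informative only for large $k$.

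The exact exponent for semidefinite programs of polynomial size remains open. We have placed it between $c\log d/d$ and $C/\sqrt d$.

## References

[Bac17] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.

[Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

[BDP15] J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* 153, 2015.

[Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[BHK+19] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48, 2019.

[BI26] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

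[BKW03] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM* 50, 2003.

[CJ13] V. Chandrasekaran, M. Jordan. Computational and statistical tradeoffs via convex relaxation. *PNAS* 110, 2013.

[dDB20] J. de Dios, J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.

[GPT13] J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.

[KL26] P. Kothari, A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[KMS20] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

[KP24] S. Kim, M. Pilanci. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. *ICML*, 2024.

[LRS15] J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

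[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Ope26] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

[PE20] M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.

[RV08] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.

[SZB21] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

[WLM23] K. Wen, Z. Li, T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*, 2023.

[WP23] Y. Wang, M. Pilanci. Polynomial-time solutions for ReLU network training: a complexity classification via Max-Cut and zonotopes. arXiv:2311.10972, 2023.

[YS19] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

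## A Additional Proofs

**Proof of Lemma 2.2.** Restrict $\zeta$ to the affine hull of the feasible set. Compress each block of $\mathcal M$ to its range at a relative interior point. The feasible set is unchanged, and the lift is now strictly feasible.

By semidefinite duality, the nonnegative affine function $h(z)-\langle z,\pi(\zeta)\rangle_n$ equals $\operatorname{tr}\mathcal M(\zeta)B_0(z)+b_0(z)$, with $B_0(z)\succeq0$ block diagonal and $b_0(z)\ge0$. Choose a feasible preimage $\zeta_u$ of each $u$, and put $A=\mathcal M(\zeta_u)\oplus1$ and $B=B_0\oplus b_0$.

Compress both factors to the span of the ranges of the $B(z)$. Let $\bar B$ maximise the determinant over the convex hull of the $B(z)$. First-order optimality gives $\operatorname{tr}\bar B^{-1}B(z)\le N$. Also $\operatorname{tr}A(u)\bar B\le2\Lambda$, since this bound holds for every $B(z)$. Replace $A$ by $\bar B^{1/2}A\bar B^{1/2}$ and $B$ by $\bar B^{-1/2}B\bar B^{-1/2}$. For a second-order lift, perform this rescaling in each block separately. ∎

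**Proof of Proposition 3.2.** *Inclusion.* Let $|\theta|\le1$ and $p=2r\sqrt d$, so that $|a\cdot x_i+b|\le p$. Consider the $4p$-periodic function equal to $(p-|t-p|)_+$ on $[-p,3p]$. It agrees with $t_+$ on $[-p,p]$, and its Fourier coefficients are at most $Cp/(1+j^2)$ in modulus. Hence, on the data,
$$(a\cdot x+b)_+=\sum_{j\in\mathbb Z}\gamma_je^{2\pi\mathrm i\,\nu_j\cdot x},\qquad|\nu_j|\le|j|,\qquad|\gamma_j|\le\frac{Cp}{1+j^2}.$$
Round $q\nu_j$ to an integer vector $\bar\nu_j$. Before reduction modulo $q^2$,
$$|\bar\nu_j\cdot\bar x_i/q^2-\nu_j\cdot x_i|\le rd(1+|j|)/q .$$
Replace each exponential by the character $e^{2\pi\mathrm i\,\bar\nu_j\cdot\bar x_i/q^2}$. Since $|e^{\mathrm it}-1|\le2\sqrt{|t|}$, the total error in each coordinate is at most $Cp\sqrt{rd/q}$. The new sum lies in $CpQ_0$. Taking real parts gives $\pm\phi_\theta\in Q$.

*Rademacher complexity.* Put $n_t=n(s-1)^t$, so that $|E_t|\le n_t$. By induction, each index belongs to the supports of at most $2^tn_t/n$ items of $E_t$.

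By the stopping rule, the unclustered items of one coset all meet a set of at most $s2^t$ indices. So at most $\eta n_t$ items of $E_t$ are unclustered, where $\eta=\beta s4^D/n$.

For signs $z$, let $z_e$ be the product of the $z_i$ over the support of $e$. For feasible $w$, put
$$S_t=\frac1{n_t}\sum_{e\in E_t}z_ew_e ,$$
and let $S_t'$ be the same sum over clustered items. Both have modulus at most one, and $|S_t-S'_t|\le\eta$. There are at most $n_t/s$ clusters, so Cauchy–Schwarz and (2) give
$$|S_t'|^2\le\frac1{sn_t}\sum_\Gamma z_\Gamma^\top V_\Gamma z_\Gamma\le\frac1s+|S_{t+1}| .$$
Thus $|S_t|^2\le|S_{t+1}|+\delta$, with $\delta=1/s+2\eta$. Squaring is 2-Lipschitz on $[0,1]$, so induction gives $|S_0|^{2^D}\le|S_D|+2^D\delta$.

The sum $S_D=n_D^{-1}\sum_ez_e$ does not depend on $w$. Counting pairs with equal supports gives $\mathbb ES_D^2\le2^D/n$. By Jensen's inequality,
$$\mathbb E\sup_w|S_0|\le\Big(\sqrt{2^D/n}+2^D\delta\Big)^{2^{-D}}\le\big(6\cdot8^Dn^{-1/(4D)}\big)^{2^{-D}}\le Cn^{-1/(4D2^D)} .\qquad∎$$

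**Proof of Lemma 4.2.** Put $\Lambda=2r$ and $\delta^2=\operatorname{Risk}(\Omega)$. If $\delta>1$, take $Q=\Lambda\mathbb B$. Otherwise let $e_f=\hat f(f+g)-f$ for $f\in\mathcal A$, and recall that $0\in\mathcal A$. Optimality gives
$$\Omega(v)\ge\Omega(f+e_f)+\langle g-e_f,\ v-f-e_f\rangle_n\qquad\text{for all }v. \tag{7}$$
The variable $\Omega(f+e_f)$ is integrable: (7) bounds it above, and an affine minorant of $\Omega$ bounds it below. Put $\Omega_0=\mathbb E\,\Omega(e_0)$.

Take $v=e_0$ in (7). Since $\mathbb E\langle g,f\rangle_n=0$,
$$\mathbb E\,\Omega(f+e_f)\le\Omega_0+2\delta+\Lambda\delta+\delta^2\le\Omega_0+4\Lambda\delta .$$
By Jensen's inequality, $f+\mathbb Ee_f$ lies in $S=\{\Omega\le\Omega_0+4\Lambda\delta\}$. Hence the convex set
$$Q=(S+\delta\mathbb B)\cap\Lambda\mathbb B$$
contains $\mathcal A$, and therefore $\mathcal K$. The set $S$ is a slice of the epigraph. Each ball has a second-order lift of size $2n+1$, given by the constraints $u_i^2\le s_i$ and one bound on $\sum_is_i$. This gives the size.

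Every $u\in Q$ is within distance $\delta$ of some $v\in S$ with $|v|_n\le2\Lambda$. So (7) with $f=0$ gives
$$\langle g,u\rangle_n\le\delta|g|_n+\Omega_0+4\Lambda\delta-\Omega(e_0)+\langle g,e_0\rangle_n+2\Lambda|e_0|_n .$$
The right side does not depend on $u$ and has expectation at most $8\Lambda\delta$. Finally, $\operatorname{Rad}(Q)\le\sqrt{\pi/2}\;\mathbb E\sup_Q\langle g,u\rangle_n\le11\Lambda\delta$. ∎

**Proof of Lemma 4.4.** Take $\xi\sim N(0,\omega^2I/d)$ with $\omega^2=4Jt^{-2}\log(n+1)$. Each $\xi\cdot x_i$ has variance at most $\omega^2r^2$, so $(\mathbb E\tau^2)^{1/2}\le C\omega^2r^2\log n$. Moreover,
$$\mathbb E\,e^{\mathrm i\xi\cdot x}=e^{-\omega^2|x|^2/(2d)}. \tag{8}$$
In particular, $\mathbb Ev_i^2=\frac12+\frac12\mathbb E\cos(2\xi\cdot x_i)\ge\frac12$.

Let $S\ne S'$ have at most $2J$ elements each. Then $v_Sv_{S'}$ is an average of exponentials $e^{\mathrm i\xi\cdot\sum_i\mu_ix_i}$ with $\sum_i|\mu_i|\le4J$. Each such $\mu$ is nonzero, because it equals $\pm1$ on the symmetric difference of $S$ and $S'$. By separation and (8), $|\mathbb Ev_Sv_{S'}|\le(n+1)^{-2J}$.

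The Gram matrix of these monomials has at most $(n+1)^{2J}$ rows and diagonal entries at most one. Its operator norm is therefore at most two. ∎

**Proof of Lemma 4.5.** Put $p=1+1/\log n\in(1,2)$. Then $\rho\le\frac12$ and $8\rho^2\kappa^p\le p-1$. We use that $x^\alpha$ is operator monotone for $0\le\alpha\le1$ and operator decreasing for $-1\le\alpha\le0$ [Bha97].

Let $\mathcal J(z)$ be the column of blocks $\kappa^{-|S|/2}z_SI$, indexed by the subsets $S$ of the variables. We claim that, for any number of variables and any matrix order, there is $\mathcal G\succeq0$ with
$$U_\rho B(z)=\mathcal J(z)^\top\mathcal G\,\mathcal J(z),\qquad\operatorname{tr}\mathcal G^p\le\mathbb E\operatorname{tr}B^p . \tag{9}$$

*One variable.* Write $B(z)=M+z\Delta$. Since $-M\preceq\Delta\preceq M$, we may restrict to the range of $M$ and assume $M\succ0$. Put
$$M_\pm=M\pm\rho\Delta,\qquad Y_0=\tfrac12\big(M_+^{1/2}+M_-^{1/2}\big),\qquad Y=\tfrac12\big(M_+^{1/2}-M_-^{1/2}\big).$$
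Let $\mathcal G=[Y_0,\sqrt\kappa Y]^\top[Y_0,\sqrt\kappa Y]$. The identity in (9) holds because $(Y_0\pm Y)^2=M_\pm$. The nonzero eigenvalues of $\mathcal G$ are those of
$$Z=Y_0^2+\kappa Y^2=M+(\kappa-1)Y^2\preceq\kappa M .$$
Convexity of $\operatorname{tr}(\cdot)^p$ and operator monotonicity give
$$\operatorname{tr}Z^p-\operatorname{tr}M^p\le p\operatorname{tr}Z^{p-1}(Z-M)\le p\kappa^p\operatorname{tr}M^{p-1}Y^2 . \tag{10}$$

For $V,V'\succ0$, let $\mathcal L_{V,V'}$ be the positive operator $H\mapsto VH+HV'$ on square matrices. Define
$$\mathcal Q(V,V')=\langle\Delta,\mathcal L_{V,V'}^{\,p-2}\Delta\rangle_F,\qquad\mathcal Q_0=\mathcal Q(M,M).$$
The function $\mathcal Q$ is decreasing in both arguments and jointly homogeneous of degree $p-2$.

We have $M_+^{1/2}Y+YM_-^{1/2}=\rho\Delta$. Use an eigenbasis of $M_+$ on the left and one of $M_-$ on the right, with eigenvalues $\alpha_i$ and $\alpha'_j$. Then
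$$\operatorname{tr}M_+^{p-1}Y^2=\rho^2\sum_{i,j}\frac{\alpha_i^{p-1}\Delta_{ij}^2}{\big(\sqrt{\alpha_i}+\sqrt{\alpha'_j}\big)^2}\le\rho^2\mathcal Q(M_+,M_-).$$
Since $M_\pm\succeq M/2$, it follows that $\operatorname{tr}M^{p-1}Y^2\le2^{p-1}2^{2-p}\rho^2\mathcal Q_0=2\rho^2\mathcal Q_0$. So the right side of (10) is at most $p(p-1)\mathcal Q_0/4$.

On the other hand, let $\psi(t)=\operatorname{tr}(M+t\Delta)^p$ for $|t|<1$. In an eigenbasis of $M+t\Delta$, with eigenvalues $\lambda_i$, the divided-difference formula gives
$$\psi''(t)=p\sum_{i,j}\frac{\lambda_i^{p-1}-\lambda_j^{p-1}}{\lambda_i-\lambda_j}\Delta_{ij}^2\ge p(p-1)\sum_{i,j}(\lambda_i+\lambda_j)^{p-2}\Delta_{ij}^2\ge\frac{p(p-1)}2\mathcal Q_0 .$$
The last step uses $M+t\Delta\preceq2M$. Hence $\mathbb E\operatorname{tr}B^p-\operatorname{tr}M^p\ge p(p-1)\mathcal Q_0/4$, which proves (9) for one variable.

*Several variables.* For each value $z'$ of the other variables, apply the one-variable case to the last one. This gives a positive semidefinite function $B'(z')$, of twice the order, with $\mathbb E\operatorname{tr}(B')^p\le\mathbb E\operatorname{tr}B^p$. The one-variable identity is linear in $B'$, so it commutes with smoothing in $z'$. Applying the induction hypothesis to $B'$ proves (9).

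*Decay.* Put $W=\mathcal G^{1/2}\mathcal J$. Its Fourier weight at degree $j$ is $\kappa^{-j}$ times the trace of a principal submatrix of $\mathcal G$ of order at most $Nn^j$. By Hölder's inequality and (9), this trace is at most
$$(Nn^j)^{1-1/p}(\operatorname{tr}\mathcal G^p)^{1/p}\le Ne^j\cdot N.\qquad∎$$

**Proof of Lemma 4.7.** Put $t=m^{-9/k}/L$ and $\omega^2=9t^{-2}\log m$. Draw $\xi_1,\dots,\xi_m\sim N(0,\omega^2I/d)$, independently of each other and of the data. Let $\psi_l(x)=\cos(\xi_l\cdot x)$ and $v_l=v(\xi_l)$.

By Gaussian tail bounds, all $\tau(\xi_l)$ are at most $C\omega^2r^2\log m\le T$ with probability at least $1-1/n$. By (8) and Chebyshev's inequality, $\frac1m\sum_l|v_l|_n^2\ge\frac14$ with probability at least $1-C/m$. In view of (3), it remains to prove (6).

*Near-orthogonality.* Let $\bar P$ be the average law of the inputs, and let $x,x'$ be independent with this law. For $l\ne l'$, (8) gives
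$$\mathbb E\Big(\int\psi_l\psi_{l'}\,d\bar P\Big)^2\le\frac12\sum_\pm\mathbb E\,e^{-\omega^2|x\pm x'|^2/d}\le(Lt)^k+e^{-\omega^2t^2}=2m^{-9}.$$
So, with probability at least $1-C/n$, all these inner products are at most $n^{-2}$ in modulus. Fix such frequencies. For every $\gamma$ as in (6), the function $F_\gamma=\sum_l\gamma_l\psi_l$ then satisfies $\int F_\gamma^2\,d\bar P\le2n^{-2}$.

*A union bound.* For each power of two $s\in[n^{-1/2},1]$, put $j_s=\lceil32s^{-2}\log(8n)\rceil$. Call an average $F$ of $j_s$ functions from $\{0,\pm\psi_1,\dots,\pm\psi_m\}$ *rare* if $\bar P(|F|>s/2)\le33/n$.

For a rare $F$, the number $Z_F$ of indices with $|F(x_i)|>s/2$ is a sum of independent indicators with total mean at most $33$. Hence $\mathbb Ee^{Z_F}\le C$. There are at most $(2m+1)^{j_s}$ averages. So, with probability at least $1-C/n$,
$$Z_F\le Cs^{-2}\log^2m\qquad\text{for every }s\text{ and every rare }F .$$

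*Sampling.* Given $\gamma$ and $s$, sample $j_s$ independent functions from $\{0,\pm\psi_l\}$ with mean $F_\gamma$, and let $F$ be their average. By Hoeffding's inequality, $|F(x)-F_\gamma(x)|>s/4$ has probability at most $1/(4n)$ for each $x$. Some outcome therefore approximates $F_\gamma$ within $s/4$ at every datapoint, and also outside a set of $\bar P$-measure $1/(2n)$.

Since $\bar P(|F_\gamma|>s/4)\le32/n$, this $F$ is rare. Consequently
$$\#\{i:|F_\gamma(x_i)|>s\}\le Cs^{-2}\log^2m .$$
Values below the smallest scale contribute at most $4$ to $\sum_iF_\gamma(x_i)^2$. Summing over the $O(\log n)$ scales bounds this sum by $C\log^3m$. ∎

**Proof of Proposition 4.8.** Let $u$ be uniform on the $2m$ vectors $\pm v_l$, counted with multiplicity. By Lemma 2.2,
$$h(z)-\langle z,u\rangle_n/T=\sum_j\operatorname{tr}A_j(u)B_j(z),\qquad\operatorname{tr}A_j\le2\Lambda,\qquad\operatorname{tr}B_j\le2 .$$
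Put $\rho=c/\log^2m$. Multiply by $1+\rho\,z\cdot u$ and average over independent $z$ and $u$. Since $\mathbb Eu=0$,
$$\operatorname{Rad}(Q)-\frac\rho T\,\mathbb E|u|_n^2=\sum_j\mathbb E\big[(1+\rho\,z\cdot u)\operatorname{tr}A_j(u)B_j(z)\big]. \tag{11}$$
It suffices to bound each summand below by $-C\Lambda n^3/m$.

Put $\eta=2n^2/m\le1$ and $\tilde A=A_j+\eta\Lambda I$. For any nonzero vector $e$, the function $\varphi(u)=e^\top\tilde A(u)e$ is positive and at most $3/\eta$ times its mean. Reweighting $u$ by $\varphi$ therefore gives atoms of mass at most $n^{-2}$. By (6),
$$|\mathbb E_u\,\varphi(u)u|\le C\log^{3/2}m\;\mathbb E_u\varphi .$$
If $c$ is small, Hoeffding's inequality shows that $\rho|z\cdot\mathbb E_u\varphi(u)u|\le\frac14\mathbb E_u\varphi$, except with probability $1/m$ over $z$.

Choose a basis $e_1,e_2$ that is orthonormal for the form $\mathbb E_u\tilde A$. Apply the last bound to $e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$; a block of order one needs only $e_1$. In this basis, $\rho\,\mathbb E_u[(z\cdot u)\tilde A]$ has diagonal entries at most $\frac14$ and off-diagonal entries at most $\frac12$ in modulus. Thus
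$$\mathbb E_u\big[(1+\rho\,z\cdot u)\tilde A(u)\big]\succeq0$$
except with probability $3/m$.

Finally, $|1+\rho\,z\cdot u|\le2n$ and $\operatorname{tr}\tilde AB_j\le6\Lambda$. The $j$-th summand of (11) is therefore at least
$$-2n\,(2\eta\Lambda+18\Lambda/m)\ge-C\Lambda n^3/m.\qquad∎$$
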